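\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\numberwithin{table}{section}

\title{Peeling Bounds and Exact Code Sizes for Locally Recoverable Codes
with Local-Distance Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study possibly nonlinear $q$-ary codes of length $n$ and distance at least
$d$ in which every coordinate lies in $a$ otherwise disjoint local codes of
length at most $r+\delta-1$ and distance at least $\delta$. For $a=2$ we prove
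that the rate is at most
\[
 \frac{r(r+1)}{(r+\delta-1)(r+\delta)}
\]
if $\delta=2$ or $r\ge C_0\delta$, where $C_0$ is a large absolute constant.
Equality requires $\binom{r+\delta}2\mid n$. At these lengths the bound is
attained if $q\ge r+\delta$ and $d\le\binom{\delta+1}2$. For every $a\ge2$ and
$\delta\ge8a(r-1)$ we prove that the rate is at most $r/n_1$, where
$n_1=a(r+\delta-2)+1$. This is attained if $n_1\mid n$, $q\ge n_1$ and
$d\le n_1-r+1$. For $r=\delta=a=2$ we find the maximum size over every field,
for all $n\ge3$ when $d\le3$ and for $n\in\{7,8\}$ when $d=4$. The three maxima
that Kang, Xiong, Hsieh and Lai certified by linear programming are special
cases. The proofs use no computation.
\end{abstract}

\section{Introduction}

A code has availability when each symbol can be repaired from several disjoint
small sets of other symbols \cite{rawat,tbf}. It has $(r,\delta)$-locality when
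each symbol lies in a local code of length at most $r+\delta-1$ and distance at
least $\delta$ \cite{pklk}. Kang, Xiong, Hsieh and Lai \cite{kxhl} study codes
with both properties, in which every coordinate has $a$ local views of this
kind that meet only in that coordinate. They write
$M_{\max}(q,n,d,r,\delta,a)$ for the largest size of such a code. Extending the
linear program of \cite{kx}, they prove with rational certificates that
\begin{equation}\label{eq:known}
\begin{gathered}
 M_{\max}(2,8,4,2,2,2)=8,\qquad M_{\max}(3,7,3,2,2,2)=27,\\
 M_{\max}(4,7,3,2,2,2)=64.
\end{gathered}
\end{equation}

Their relaxation does not record how the views of different coordinates
intersect. We work with these intersections directly, and look for a large
erasure pattern that can be corrected one view at a time. If the coordinates
are the edges of a simple graph and the views are its stars, a random order of
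the vertices supplies such a pattern. In general, however, views of different
coordinates may overlap in any way, and a random order can be wasteful.

For $a=2$ and large locality we resolve this by weighting the coordinates. The
weights maximize a quadratic function with a small entropy-like term. Either
some shortening of the code allows an induction step, or the weighted views
are close to the stars of a graph. In the second case, the departures from a
graph supply extra correctable erasures that outweigh the loss they cause.

The results are the following. The upper bounds hold for every $q$ and do not
assume linearity.
\begin{enumerate}[label=(\roman*)]
\item Let $a=2$, and let $\delta=2$ or $r\ge C_0\delta$. Then the rate is at
most $\binom{r+1}2/\binom{r+\delta}2$. This determines $M_{\max}$ when
$\binom{r+\delta}2\mid n$, $q\ge r+\delta$ and $d\le\binom{\delta+1}2$. At all
other lengths the inequality is strict (Theorem~\ref{thm:main}).
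\item Let $a\ge2$, $\delta\ge8a(r-1)$ and $n_1=a(r+\delta-2)+1$. Then the rate
is at most $r/n_1$. This determines $M_{\max}$ when $n_1\mid n$, $q\ge n_1$ and
$d\le n_1-r+1$ (Theorem~\ref{thm:large}).
\item We determine $M_{\max}(q,n,d,2,2,2)$ for every $q$, both for $n\ge3$,
$d\le3$ and for $n\in\{7,8\}$, $d=4$. This contains \eqref{eq:known}
(Theorem~\ref{thm:two}).
\end{enumerate}

Earlier closed-form bounds use one of the two hypotheses at a time. Local
distance gives rate at most $r/(r+\delta-1)$, as in \cite{pklk}. Two disjoint
repair sets give $2r^2/((r+1)(2r+1))$, by Tamo, Barg and Frolov \cite{tbf}. For
$\delta\ge3$ and $r$ much larger than $\delta$, the redundancy in (i) is almost
twice what these bounds require. We know of no earlier determination of the
optimal rate in that range.

The closest earlier results concern linear codes with $\delta=2$. Prakash,
Lalitha and Kumar \cite{plk} proved the sharp bound $r/(r+2)$. Kadhe and
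Calderbank \cite{kc} described the extremal binary codes under an exact
covering assumption. Our treatment of $\delta=2$ adapts the count in \cite{plk}
to nonlinear codes, so the main new content is the case $\delta\ge3$.

The attaining codes are known. They are Reed--Solomon codes and the
complete-graph, or symmetric product, codes of \cite{tanner,justesen,pen}.
Several tools also have precedents. Optimizing vertex weights goes back to
Motzkin and Straus \cite{ms}, and shortening bounds for locality to Cadambe and
Mazumdar \cite{cm}. Random orders underlie the Caro--Wei bound and are applied
to availability in \cite{tbf}. Lemma~\ref{lem:order} is an identity of the kind
used in Stein's method.

Section~\ref{sec:prelim} reduces the problem to a question about set systems.
Section~\ref{sec:weights} treats large locality, and Section~\ref{sec:ends}
treats $\delta=2$ and large $\delta$. Section~\ref{sec:exact} combines these
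bounds with constructions. Section~\ref{sec:end} describes what remains open.

\section{Code class and preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $r\ge1$, $\delta\ge2$, $a\ge2$, and
\[
 e=\delta-1,\qquad N=r+\delta-1.
\]
We write $u_+=\max\{u,0\}$. As in \cite{kxhl}, a projection with only one word
has distance zero.

\begin{definition}[\cite{kxhl}]\label{def:code}
A code $\C\subseteq\F_q^n$ has \emph{all-symbol local-distance
$(r,\delta,a)$-availability} if there are sets $T_{j,h}\subseteq[n]$, for
$j\in[n]$ and $h\in[a]$, such that $d(\C|_{T_{j,h}})\ge\delta$ and
\begin{equation}\label{eq:system}
 |T_{j,h}|\le N,\qquad T_{j,h}\cap T_{j,h'}=\{j\}\quad(h\ne h').
\end{equation}
The largest size of such a code with minimum distance at least $d$ is
$M_{\max}(q,n,d,r,\delta,a)$.
\end{definition}

A \emph{system} is a finite set $Y$ of points together with \emph{views}
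$T_{j,h}\subseteq Y$, for $j\in Y$ and $h\in[a]$, that satisfy
\eqref{eq:system}. For $X\subseteq Y$, the sets $T_{j,h}\setminus X$ with
$j\notin X$ form a system $Y/X$ on $Y\setminus X$.

A set $E\subseteq X$ is \emph{peelable in $X$} if it can be emptied by
repeating the following step: choose a view $T\subseteq X$ that contains at
most $e$ of the remaining points of $E$, and delete those points. Let $\nu(X)$
be the largest size of such a set.

\begin{lemma}[peeling]\label{lem:peel}
For every $X\subseteq Y$ and every view $T$,
\begin{align}
 \nu(X\cup T)&\ge\nu(X)+\min\{e,|T\setminus X|\},\label{eq:add}\\
 \nu(Y)&\ge\nu(X)+\nu(Y/X).\label{eq:contract}
\end{align}
A code as in Definition~\ref{def:code} has at most $q^{\,n-\nu([n])}$ words.
\end{lemma}

\begin{proof}
For both inequalities, first peel a largest peelable subset of $X$. The views
used lie in $X$, so erased points outside $X$ do not interfere. Then use $T$,
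or the views that peel $Y/X$.

Two codewords that differ in at most $e$ positions of a view agree on that
view. Hence two codewords that agree outside a peelable set are equal.
\end{proof}

\begin{lemma}[random-order identity]\label{lem:order}
Order $p$ objects and one marker uniformly at random. Let $J$ be the set of
objects after the marker. For every real function $\Gamma$ on sets of objects,
\[
 \E\Bigl[\Gamma(J)+\sum_{g\notin J}\bigl(\Gamma(J)-\Gamma(J\cup\{g\})\bigr)
 \Bigr]=\Gamma(\emptyset).
\]
The same holds for the set of objects before the marker.
\end{lemma}

\begin{proof}
A given $k$-set $I$ has probability $\pi_k=1/((p+1)\binom pk)$. For $k\ge1$,
the coefficient of $\Gamma(I)$ on the left is
$(p-k+1)\pi_k-k\pi_{k-1}=0$. For $k=0$ it is $1$.
\end{proof}

Put
\[
 \psi(t)=e-\frac{e(e+1)}{2(t+1)}.
\]
For $t\ge e$ this is the mean of $\min\{e,u\}$ over $u=0,\dots,t$. Note that
\begin{equation}\label{eq:rate}
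 1-\frac{2\psi(N)}N=\frac{r(r+1)}{N(N+1)}.
\end{equation}

\begin{lemma}[objects with multiplicities]\label{lem:mult}
In Lemma~\ref{lem:order}, give the objects integer sizes $1\le m_g\le e$ with
sum $t\ge2e+2$. Let $u=\sum_{g\in J}m_g$. Then
\[
 \E\min\{e,u\}\ge\psi(t)-\frac{12e}{t^2}\sum_gm_g(m_g-1).
\]
\end{lemma}

\begin{proof}
Taking $\Gamma=(2e-u)_+$ gives $(t-e)\Pr(u<e)\le2e$. Hence
$\Pr(u<e)\le4e/t$.

Let $G(u)=\binom{e-u+1}2/(t+1-u)$ for $u<e$, and $G(u)=0$ for $u\ge e$. Then
\[
 G(u)+(t-u)\bigl(G(u)-G(u+1)\bigr)=(e-u)_+.
\]
The second forward difference of $G$ vanishes for $u\ge e$. For $u<e$, the
product rule for differences bounds it by $1/(t-e)+2e^2/(t-e)^3\le6/t$, since
the mixed term is nonpositive. Therefore
\[
 G(u)-G(u+m)\ge m\bigl(G(u)-G(u+1)\bigr)-\frac3t\,m(m-1)\1_{\{u<e\}}.
\]
Taking $\Gamma=G(u)$ now gives
$\E(e-u)_+\le G(0)+12et^{-2}\sum_gm_g(m_g-1)$. Finally, $e-G(0)=\psi(t)$.
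\end{proof}

\section{The case $a=2$ with large locality: a weighted peeling bound}
\label{sec:weights}

In this section $a=2$. The argument has four steps. We choose extremal
weights, group the views of weight close to one into classes, and bound the
weight of the points that do not fit these classes. We then peel along a random
order of the classes.

Fix a sufficiently small absolute constant $\xi>0$, and put
\[
 \eta=\xi^2,\qquad K=2\exp(2/\eta),\qquad\tau=K/N.
\]
We assume $N\ge C_0e$, where $C_0$ is sufficiently large in terms of $\xi$. In
particular $e\tau\le\eta/100$. All constants implied by $O(\cdot)$ are absolute
and independent of $\xi$ and $C_0$.

\subsection{The weight function and its maximizers}

With natural logarithms, let
\[
 H(u)=\int_0^u\log\frac2{1+Nv}\,dv,\qquad \mu=1-\log2,\qquad
 c=\frac{\psi(N)}{1+\eta\mu}.
\]
Then $H(u)\le u$ and $H(u)\le H(1/N)=\mu/N$, and $e/2\le c\le e$. For weights
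$x\in[0,\infty)^Y$, write $x(X)=\sum_{i\in X}x_i$ and
\[
 F(x)=\sum_{j\in Y}\sum_{h=1}^2
 \Bigl[x_j\bigl(2-x(T_{j,h})\bigr)+\eta H(x_j)\Bigr].
\]
A pair $(j,h)$ is an \emph{incidence}. Its weight is $x_j$ and its view is
$T_{j,h}$.

\begin{proposition}[weighted peeling bound]\label{prop:weighted}
Every system with $a=2$ and $N\ge C_0e$ satisfies $\nu(Y)\ge cF(x)$ for all
weights $x$. If equality holds for a strictly positive $x$, then $Y$ is the
edge set of a simple graph, and the views of each edge are the stars of its two
ends.
\end{proposition}

The proof is by induction on $|Y|$ and ends in Section~\ref{sec:finish}. The
empty system is trivial. Since $x(T_{j,h})\ge x_j$, the function $F$ attains
its maximum. If a maximizer vanishes at a point $j$, the inequality follows
from \eqref{eq:contract} and the induction hypothesis for $Y/\{j\}$. For both
assertions it is therefore enough to consider a strictly positive maximizer $x$
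with
\begin{equation}\label{eq:assume}
 \nu(Y)\le cF(x),
\end{equation}
and to deduce equality and the graph structure. We fix such an $x$.

Put
\[
 \Out_i=x(T_{i,1})+x(T_{i,2}),\qquad
 \In_i=\sum_{(j,h):\,i\in T_{j,h}}x_j.
\]
The gradient of $F$ vanishes at $x$, so
\begin{equation}\label{eq:kkt}
 \Out_i+\In_i=4+2\eta H'(x_i)\le4+2\eta.
\end{equation}
In particular $H'(x_i)\ge-2/\eta$, which gives $x_i\le\tau$. Thus a set of at
most $2e$ points has weight at most $\eta$.

For $f:Y\to[-1,1]$ and $X\subseteq Y$, define
\[
 Q(f)=\sum_{j,h}x_jf_j\sum_{i\in T_{j,h}}x_if_i,\qquad A(X)=Q(\1_X).
\]
The function $A$ is monotone. The two views of a point share only that point,
so
\begin{equation}\label{eq:A}
 A(X)\le x(X)^2+\tau x(X).
\end{equation}

\begin{lemma}[shortening inequality]\label{lem:short}
If $f:Y\to[-1,1]$ equals $1$ on a nonempty set $X$, then
$\nu(X)/e\le Q(f)+2\eta\sum_ix_if_i^2$. In particular,
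\begin{equation}\label{eq:short}
 \nu(X)/e\le A(X)+2\eta x(X)\le x(X)^2+3\eta x(X).
\end{equation}
\end{lemma}

\begin{proof}
The function $H(u)+u\log u$ is convex, and $(1-s)\log(1-s)+s\le s^2$ for
$|s|\le1$. Hence
\[
 H(u(1-s))\ge H(u)-suH'(u)-s^2u.
\]
Put $x_i'=x_i(1-f_i)$. The first-order terms in $F(x')-F(x)$ sum to zero, so
\[
 F(x')\ge F(x)-Q(f)-2\eta\sum_ix_if_i^2.
\]
As $x'$ vanishes on $X$, induction gives $\nu(Y/X)\ge cF(x')$. By
\eqref{eq:contract} and \eqref{eq:assume}, we get
$\nu(X)\le c(F(x)-F(x'))$. Now use $c\le e$.
\end{proof}

Every view $S$ has more than $e$ points. Otherwise $\nu(S)=|S|$, and
\eqref{eq:short} would give $|S|/e\le4\eta\tau|S|$, which is false. Thus
$\nu(S)\ge e$. From \eqref{eq:short} and \eqref{eq:kkt} we obtain, for every
view $S$ and every point $i$,
\begin{equation}\label{eq:basic}
 1-2\eta\le x(S)\le4,\qquad A(S)\ge1-8\eta,\qquad \In_i\le2+6\eta.
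\end{equation}

\subsection{Small views and bases}

Call a view \emph{small} if its weight is at most $1+2\xi$.

\begin{lemma}[small views]\label{lem:small}
Let $S$ be a small view.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The views $T$ with $|T\setminus S|\le e$ together contain fewer than
$e/2$ points outside $S$.
\item If $x(X)\le100$, then
$A(X)\le A(X\cap S)+A(X\setminus S)+O(\sqrt\xi)$.
\item If $T$ is small, then either both $|T\setminus S|$ and $|S\setminus T|$
are less than $e/2$, or $x(S\cap T)=O(\sqrt\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, add these views to $S$ one at a time until at least $e/2$ points
have been added. The resulting set has weight at most $1+2\xi+\eta$, and it has
$\nu\ge3e/2$ by \eqref{eq:add}. This contradicts \eqref{eq:short}.

For (ii), put $W=X\setminus S$ and $\chi=A(S\cup W)-A(S)-A(W)$.
Lemma~\ref{lem:short} with $f=\1_S-\sqrt\xi\,\1_W$ gives
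\[
 1\le A(S)-\sqrt\xi\,\chi+\xi A(W)+O(\eta)\le1-\sqrt\xi\,\chi+O(\xi).
\]
So $\chi=O(\sqrt\xi)$. The cross terms between $X\cap S$ and $W$ are among the
nonnegative terms of $\chi$.

For (iii), by (i) and symmetry we may assume $|T\setminus S|>e$. Then
$\nu(S\cup T)\ge2e$, so \eqref{eq:short} gives $x(S\cup T)\ge1.4$ and
$x(T\setminus S)\ge1/3$. By (ii) and \eqref{eq:A},
\[
 1-8\eta\le A(T)\le x(T)^2-2x(S\cap T)\,x(T\setminus S)+O(\sqrt\xi).
\]
Since $T$ is small, $x(S\cap T)=O(\sqrt\xi)$.
\end{proof}

Call two small views \emph{close} in the first case of (iii). Two views close
to a third share weight more than $1/2$, so closeness is an equivalence
relation. The two views of one point are never close.

A class is \emph{heavy} if it contains a view of weight at most $1+\xi$, and
the incidences with view in the class have total weight at least $0.99$. In
each heavy class choose a view $B$ of least cardinality, and call it a
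\emph{base}. Then $x(B)\le1+\xi+\eta$. Any view $T$ with
$|T\setminus B|\le e$ is therefore small, and it belongs to the class of $B$ by
(iii). Distinct bases share weight $O(\sqrt\xi)$.

An incidence $(j,h)$ is \emph{good} if its view lies in a heavy class, and
\emph{bad} otherwise. In the good case we write $B_{j,h}$ for the base of the
class and say that $j$ \emph{selects} it. Let $\beta$ be the total weight of
the bad incidences.

Let $Z$ be the set of points $z$ for which there are a view $T$ and a union $D$
of at most $80$ bases with
\begin{equation}\label{eq:Z}
 z\in T\setminus D,\qquad |T\setminus D|\le e.
\end{equation}
These points will supply the extra erasures, and we bound every error in terms
of $|Z|$.

Let $\Delta_i$ be the total weight of the good incidences $(j,h)$ with
$i\in B_{j,h}\setminus T_{j,h}$. A base has least cardinality in its class, and
$T_{j,h}\setminus B_{j,h}\subseteq Z$. Hence
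\begin{equation}\label{eq:Delta}
 \sum_i\Delta_i=\sum_{\rm good}x_j|B_{j,h}\setminus T_{j,h}|
 \le\sum_{\rm good}x_j|T_{j,h}\setminus B_{j,h}|
 \le\sum_{z\in Z}\In_z\le3|Z|.
\end{equation}
If $b_i$ is the number of bases that contain $i$, then
\begin{equation}\label{eq:b}
 0.99\,b_i\le\In_i+\Delta_i.
\end{equation}

Call a point $i$ \emph{regular} if $i\notin Z$, $\Delta_i\le0.01$, and both
incidences $(i,1)$ and $(i,2)$ are good. A regular point lies in the two bases
it selects, because it is not in $Z$. By \eqref{eq:basic} and \eqref{eq:b}, it
lies in no other base. Let $U$ be the set of points that are not regular. By
\eqref{eq:Delta},
\begin{equation}\label{eq:U}
 x(U)\le\beta+O(\tau|Z|).
\end{equation}
For a base $B$, put $\rho_B=x(B\setminus U)$, and let $\sigma_B$ be the weight
of the points of $U$ that select $B$. Then
\begin{equation}\label{eq:sigma}
 \rho_B+\sigma_B\ge0.99,\qquad \sum_B\sigma_B+\beta=2x(U).
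\end{equation}

\subsection{The weight of the irregular points}

We will sum \eqref{eq:kkt} over $U$. A bad incidence with view $S$ enters this
sum through
\[
 \Lambda(S)=x(S)+x(S\cap U).
\]
The next two lemmas bound this quantity from below.

\begin{lemma}\label{lem:spread}
Let $W$ be a subset of a view, with $x(W\cap B)\le1/20$ for every base $B$.
Suppose that $A(W)\ge1-\epsilon$, where $\epsilon\ge\eta$. Then
\[
 x(W)\ge1-2\epsilon,\qquad
 \Lambda(W)\ge2+\tfrac23\bigl(x(W)-1\bigr)-3\epsilon.
\]
\end{lemma}

\begin{proof}
Let $i\in W$ be regular, and let $B$ be one of its two bases. The union of the
views in the class of $B$ contains every point that selects $B$. By
Lemma~\ref{lem:small}(i), this union meets $W$ in weight at most $1/20+\eta$.
The incidences outside the two classes of $i$ contribute at most
$2+6\eta-(1.98-0.01)$ to $\In_i$. Hence
\[
 \sum_hx(T_{i,h}\cap W)+\sum_{\substack{(j,h):\,j\in W\\ i\in T_{j,h}}}x_j
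 \le4\Bigl(\frac1{20}+\eta\Bigr)+0.03+6\eta\le\frac14.
\]
Put $s=x(W\cap U)$ and $s'=x(W\setminus U)$. With \eqref{eq:A} we get
$1-\epsilon\le s^2+\eta+s'/4$. It follows that $s+s'/4\ge1-2\epsilon$, this
being trivial if $s>1$. Both claims follow, since
$\Lambda(W)=2s+s'=\frac43(s+s'/4)+\frac23x(W)$.
\end{proof}

\begin{lemma}[bad incidences]\label{lem:bad}
Let $(j,h)$ be a bad incidence with $j\notin Z$, and put $S=T_{j,h}$. At least
one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Lambda(S)\ge2-O(\eta)$, and moreover $\Lambda(S)\ge2+\xi/2$ if
$x(S)>1+\xi$.
\item There is a base $B$ that contains $j$ but is not selected by $j$, with
$x(B\setminus S)=O(\sqrt\xi)$ and $\Lambda(S)+\rho_B\ge5/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_k$ be the bases that meet $S$ in weight more than $1/20$.
Distinct bases share weight $O(\sqrt\xi)$ and $x(S)\le4$, so $k\le80$. If
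$k=0$, then (i) follows from Lemma~\ref{lem:spread} with $W=S$ and
$\epsilon=8\eta$.

Let $k\ge1$, and put $D=B_1\cup\dots\cup B_k$ and $W=S\setminus D$. Apply
Lemma~\ref{lem:small}(ii) once for each $B_l$. With \eqref{eq:A} and
\eqref{eq:short}, this gives
\begin{equation}\label{eq:DS}
 \nu(D\cup S)/e\le k+A(W)+O(\sqrt\xi).
\end{equation}
Each set $S\cap B_l$ has weight at least $1/20-O(\sqrt\xi)$ outside the other
$k-1$ bases. It therefore has more than $e$ points there.

Suppose that $|W|>e$. Adding $B_1,\dots,B_k,S$ in turn gives
$\nu(D\cup S)\ge(k+1)e$, so $A(W)\ge1-O(\sqrt\xi)$. Lemma~\ref{lem:spread}
applies to $W$ and gives
\[
 \Lambda(S)\ge\Lambda(W)+\tfrac1{20}\ge2+\tfrac1{20}-O(\sqrt\xi).
\]
Thus (i) holds.

Suppose that $|W|\le e$. Then $W\subseteq Z$, so $j\in D$. Also $k\ge2$, since
otherwise $S$ would lie in the class of $B_1$. Fix $l$, and add first the other
$k-1$ bases, then $S$, and then $B_l$. Each of the first $k$ steps gains $e$ in
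\eqref{eq:add}. By \eqref{eq:DS}, the last step adds fewer than $e$ points.
Hence $x(B_l\setminus S)=O(\sqrt\xi)$ for every $l$, and so
$x(S)\ge2-O(\sqrt\xi)$.

Let $B$ be one of the $B_l$ that contains $j$. The other view of $j$ meets $S$
only in $j$, so it is not close to $B$. Thus $j$ does not select $B$. Finally,
\[
 \Lambda(S)+\rho_B\ge x(S)+x(B)-O(\sqrt\xi)\ge3-O(\sqrt\xi),
\]
so (ii) holds.
\end{proof}

\begin{lemma}[irregular weight]\label{lem:U}
We have $x(U)=O(\tau|Z|/\xi)$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:kkt} by $x_i$ and sum over $i\in U$. This gives
\begin{equation}\label{eq:sum}
 \sum_{j,h}x_j\bigl(\1_U(j)\,x(T_{j,h})+x(T_{j,h}\cap U)\bigr)
 \le(4+2\eta)x(U).
\end{equation}
For good incidences, replace $x(T_{j,h}\cap U)$ by $x(B_{j,h}\cap U)$. By
\eqref{eq:Delta}, this increases the left side by at most $3\tau|Z|$.

For a base $B$, let $\phi_B$ be the weight of the points of $B$ that do not
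select it. Let $\zeta_B$ be the weight of the points outside $B$ that do select
it. Then $x(B\cap U)=\sigma_B+\phi_B-\zeta_B$ and
$\sum_B\zeta_B\le2\tau|Z|$. After the replacement, the class of $B$ contributes
at least
\[
 (1-2\eta)\sigma_B+(\rho_B+\sigma_B)\,x(B\cap U)
 =\bigl(1-2\eta+x(B)\bigr)\sigma_B+\rho_B(\phi_B-\zeta_B).
\]
Using $x(B)\ge1-2\eta$, \eqref{eq:sigma} and \eqref{eq:U}, we obtain
\begin{equation}\label{eq:excess}
 \sum_{\rm bad}x_j\bigl(\Lambda(T_{j,h})-2\bigr)+\sum_B\rho_B\phi_B
 \le O(\eta\beta+\tau|Z|).
\end{equation}

In case (ii) of Lemma~\ref{lem:bad}, a pair $(j,B)$ arises for at most one $h$,
because the two views of $j$ share only $j$. The second sum in
\eqref{eq:excess} therefore contains a separate term $x_j\rho_B$ for each such
incidence. The bad incidences with $j\in Z$ have total weight at most
$2\tau|Z|$. Let $\beta'$ be the total weight of the bad incidences whose view
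has weight more than $1+\xi$. Lemma~\ref{lem:bad} and \eqref{eq:excess} give
\begin{equation}\label{eq:betaprime}
 \xi\beta'=O(\eta\beta+\tau|Z|).
\end{equation}

It remains to compare $\beta$ with $\beta'$. Let $L$ be the set of points $i$
for which $T_{i,1}$ or $T_{i,2}$ is not small. Then $x(L)\le\beta'$. Let $S$ be
the view of a bad incidence, with $x(S)\le1+\xi$. Its class is not heavy, so
the incidences with view in that class have total weight less than $0.99$. In
\[
 A(S)=\sum_{i\in S}x_i\sum_hx(T_{i,h}\cap S),
\]
the inner sum is always at most $1+2\xi$. It is $O(\sqrt\xi)$ if $i\notin L$
and neither view of $i$ is close to $S$. Hence
\[
 1-8\eta\le\bigl(0.99+x(S\cap L)\bigr)(1+2\xi)+O(\sqrt\xi),
\]
so $x(S\cap L)\ge1/200$. Summing over these incidences gives
\[
 \frac{\beta-\beta'}{200}\le\sum_{i\in L}x_i\In_i\le3\beta'.
\]
Since $\eta=\xi^2$, equation \eqref{eq:betaprime} now yields
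$\beta=O(\xi\beta+\tau|Z|/\xi)$. For small $\xi$ the first term can be
absorbed, and \eqref{eq:U} completes the proof.
\end{proof}

\subsection{Peeling along a random order}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
For a base $B$, let $R_B$ be the set of its regular points of weight at least
$\mu/(2N)$, and put $t_B=|R_B|$. Let $\mathcal B$ be the set of bases with
$\rho_B\ge1/2$. For $B\in\mathcal B$ we have $x(R_B)\ge(1-\mu)/2>1/3$, so
\[
 t_B\ge\frac1{3\tau}\ge2e+2.
\]
By \eqref{eq:sigma}, at most $5x(U)$ bases lie outside $\mathcal B$.

We first bound $F(x)$ from above. The incidences $(j,h)$ with $j\in U$
contribute at most $6x(U)$. For a regular point $j$ with $B_{j,h}=B$, we have
$x(T_{j,h})\ge\rho_B-\tau|B\setminus T_{j,h}|$. Moreover,
\[
 \rho_B(2-\rho_B)\le1,\qquad
 \sum_{j\in B\setminus U}H(x_j)\le\frac\mu Nt_B+\frac\mu{2N}(N-t_B).
\]
With \eqref{eq:Delta} and Lemma~\ref{lem:U}, it follows that
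\[
 F(x)\le\sum_{B\in\mathcal B}\Bigl(1+\eta\mu-\eta\mu\frac{N-t_B}{2N}\Bigr)
 +O(\tau|Z|/\xi).
\]
For $B\in\mathcal B$, the bounds $e\tau\le\eta/100$ and $c\ge e/2$ give
\[
 \psi(N)-\psi(t_B)\le3e^2\tau\,\frac{N-t_B}N\le c\eta\mu\,\frac{N-t_B}{2N}.
\]
Consequently
\begin{equation}\label{eq:upper}
 cF(x)\le\sum_{B\in\mathcal B}\psi(t_B)+O(e\tau|Z|/\xi).
\end{equation}

Now order all bases uniformly at random. For $B\in\mathcal B$, let $u_B$ be the
number of points of $R_B$ whose other base comes after $B$. Erase
$\min\{e,u_B\}$ of these points. For each $z\in Z$, fix a view and a set of
bases as in \eqref{eq:Z}. Erase $z$ if these bases all come before every base
that contains $z$. No point is erased twice.

The erased set is peelable. To see this, treat the bases in order, and suppose
that all bases before $B$ have been cleared. Each erased point of $Z\cap B$ can
then be deleted with its view from \eqref{eq:Z}. At most $e$ erased points
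remain in $B$, so $B$ can be cleared. After the last base, the remaining erased
points of $Z$ are deleted in the same way.

By \eqref{eq:Delta} and \eqref{eq:b}, we have $\sum_{z\in Z}b_z\le7|Z|$. So at
least half of the points of $Z$ have $b_z\le14$. Each of them is erased with
probability at least $2c_1$, where $c_1=\frac12\binom{94}{14}^{-1}$.

For $B\in\mathcal B$, group the points of $R_B$ according to their other base.
The two views of a point $i$ share only $i$. The size $m$ of the group of $i$
therefore satisfies
\[
 m-1\le\sum_h|B_{i,h}\setminus T_{i,h}|<e.
\]
Each such point has $x_i\ge\mu/(2N)$ and lies in two bases. By
\eqref{eq:Delta}, the sum of $m(m-1)$ over all groups of all $B\in\mathcal B$
is $O(N|Z|)$. Lemma~\ref{lem:mult} now gives
\[
 \nu(Y)\ge\sum_{B\in\mathcal B}\psi(t_B)-O(e\tau^2N|Z|)+c_1|Z|.
\]
Recall that $\tau N=K$ and $e\tau\le K/C_0$. For $C_0$ large, comparison with
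\eqref{eq:upper} yields
\[
 \nu(Y)\ge cF(x)+\tfrac12c_1|Z|.
\]

By \eqref{eq:assume}, we conclude that $\nu(Y)=cF(x)$ and $Z=\emptyset$. Then
$U=\emptyset$ by Lemma~\ref{lem:U}, and every view equals its base. Each point
lies in exactly two bases, which are its views and share no other point. The
bases are thus the stars of a simple graph with edge set $Y$.
\end{proof}

\begin{proposition}\label{prop:graph}
If $a=2$ and $N\ge C_0e$, then $\nu(Y)\ge2\psi(N)|Y|/N$. Equality implies that
$\binom{N+1}2$ divides $|Y|$.
\end{proposition}

\begin{proof}
For $x_i=1/N$ we have $F(x)\ge2(1+\eta\mu)|Y|/N$, with equality only if every
view has $N$ points. Proposition~\ref{prop:weighted} gives the inequality.

In the case of equality, the system comes from an $N$-regular simple graph.
Order its vertices, and let $u_v$ be the number of later neighbours of $v$. As
above, there is a peelable set of size $\sum_v\min\{e,u_v\}$. The mean of this
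sum over all orders is $2\psi(N)|Y|/N=\nu(Y)$, so every order gives the same
value.

Suppose that some component is not complete. Then there is an induced path
$v,v',v''$. Put $e$ neighbours of $v'$ last, including $v''$ and excluding $v$,
and put $v$ and $v'$ just before them. The vertex $v$ has $u\le e-1$ neighbours
among the last $e$ vertices. Together, $v$ and $v'$ contribute $u+1+e$ if $v$
comes first, and $u+e$ otherwise. This is a contradiction, so every component
is a complete graph on $N+1$ vertices.
\end{proof}

\section{Local distance two and large local distance}\label{sec:ends}

\subsection{Local distance two}

For $\delta=2$ no condition on $r$ is needed. We follow the count of
\cite{plk}, with a longest chain of views in place of a basis of parity checks.

\begin{proposition}\label{prop:one}
If $a=2$ and $e=1$, then $\nu(Y)\ge2|Y|/(N+1)$. Equality implies that
$\binom{N+1}2$ divides $|Y|$.
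\end{proposition}

\begin{proof}
A \emph{chain} is a sequence of views, each containing a point outside the
earlier ones. Let $T_1,\dots,T_m$ be a longest chain. It covers $Y$, and
$\nu(Y)\ge m$ by \eqref{eq:add}.

If $j\in W\subseteq Y$, then one view of $j$ contains at most $(|W|+1)/2$
points of $W$. Hence a chain that misses at least two points extends by two
views, and a chain that misses at least four points extends by three. So
deleting one $T_s$ uncovers at most one point, and deleting two of them
uncovers at most three. In particular, at most $m$ points are covered only
once. Thus $mN\ge2|Y|-m$, which is the inequality.

Suppose that equality holds. Then each $T_s$ has $N$ points, exactly one of
which, say $p_s$, is covered only once. Every other point is covered twice. Two
of the views share at most one point, so the shared points are the edges of an
$(N-1)$-regular simple graph on $[m]$.

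Fix $s$, choose a view $S\ne T_s$ of $p_s$, and put $I=\{t:p_t\in S\}$. We
claim that $S$ contains every edge leaving $I$. Suppose that it misses such an
edge at $t\in I$. List the views indexed by $I\setminus\{t\}$, then $S$, then
$T_t$, and then the remaining views of the chain. This is a chain of length
$m+1$, which is impossible.

It follows that $N\ge|S|\ge|I|+|I|(N-|I|)$, so $|I|\in\{1,N\}$. If $|I|=1$,
then $S=T_s$, which was excluded. So $|I|=N$ and no edge leaves $I$. Every
component of the graph is therefore complete on $N$ vertices, and it accounts
for $N+\binom N2=\binom{N+1}2$ points.
\end{proof}

\subsection{Large local distance}

\begin{proposition}\label{prop:large}
Let $a\ge2$, $\delta\ge8a(r-1)$ and $n_1=a(N-1)+1$. Then
$|Y|-\nu(Y)\le r|Y|/n_1$.
\end{proposition}

\begin{proof}
Put $\kappa(X)=|X|-\nu(X)$, and let $Y$ be a smallest counterexample. By
\eqref{eq:contract},
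\begin{equation}\label{eq:sparse}
 \kappa(X)>r|X|/n_1\qquad\text{for every nonempty }X\subseteq Y.
\end{equation}
By \eqref{eq:add}, adding a view $T$ to $X$ raises $\kappa$ by at most
$(|T\setminus X|-e)_+$. In particular, every view has at least $\delta$ points.

Call $X$ \emph{closed} if no view has between $1$ and $e$ points outside $X$. A
view that is not contained in a closed set meets it in at most $r-1$ points.
The smallest closed set $\overline T$ containing a view $T$ is obtained by
repeatedly adding views with at most $e$ new points. Thus
$\kappa(\overline T)\le|T|-e\le r$, and \eqref{eq:sparse} gives
$|\overline T|<n_1$.

Call the inclusion-maximal sets among the $\overline T$ \emph{blocks}. For each
block $B$, fix a view $T_B$ with closure $B$. Let $b_i\ge1$ be the number of
blocks that contain $i$.

We claim that at most $(2a-2)(r-1)$ points of $T_B$ have $b_i=1$. All $a$ views
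of such a point lie in $B$. Suppose that they all have closure $B$, and let $t$
be the least of their sizes. Then
\[
 \frac{\kappa(B)}{|B|}\le\frac{t-e}{a(t-1)+1}\le\frac r{n_1},
\]
contrary to \eqref{eq:sparse}. So the point has a view $S$ with
$\overline S\subsetneq B$, and then $|\overline S\cap T_B|\le r-1$. If the
claim fails, we can choose $2a-1$ such views in turn, each at a point outside
the closures of the earlier ones. Together with $T_B$, they are $2a$ subsets of
$B$, any two of which share at most $r-1$ points. Hence
\[
 |B|\ge2a\delta-a(2a-1)(r-1)\ge aN\ge n_1.
\]
This contradiction proves the claim.

From the points of $T_B$ with $b_i\ge2$, remove $r-1$ with the largest $b_i$.
Let $P$ be the remaining set, and put
\[
 p=|P|\ge\delta-2a(r-1),\qquad D_B=\sum_{i\in P}(b_i-1)\ge p.
\]
Order the blocks uniformly at random. Let $v_B$ be the number of points of
$T_B$ that lie in blocks before $B$. Any other block contains at most $r-1$
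points of $T_B$. If $v_B<r$, then the sum of $b_i-1$ over the uncovered points
of $T_B$ is at least $D_B$. Lemma~\ref{lem:order} with
$\Gamma=(2r-2-v_B)_+$ therefore gives $D_B\Pr(v_B<r)\le2r-2$.

Add the blocks in the random order, in each case starting with $T_B$. The block
$B$ raises $\kappa$ by at most $r$, and does not raise it if $v_B\ge r$. Hence
\[
 \kappa(Y)\le\sum_B\frac{2r(r-1)}{D_B}.
\]
With $y=a(r-1)$, the hypothesis $\delta\ge8y$ gives
$p^2\ge(\delta-2y)^2\ge4y(\delta+y)\ge4(r-1)n_1$. By Cauchy--Schwarz,
\[
 \sum_{i\in B}\frac1{b_i}\ge\frac{p^2}{D_B+p}\ge\frac{2(r-1)n_1}{D_B}.
\]
The left sides sum to $|Y|$ over all blocks. Thus $\kappa(Y)\le r|Y|/n_1$,
which contradicts \eqref{eq:sparse}.
\end{proof}

\section{Exact bounds}\label{sec:exact}

Direct sums preserve Definition~\ref{def:code}. So does repeating a coordinate,
since the copy can use the helper sets of the original. Both operations
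preserve a lower bound on the minimum distance.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
$\delta=2$ or $r\ge C_0\delta$, and put $n_0=\binom{r+\delta}2$ and
$k_0=\binom{r+1}2$. For all $q$, $n$ and $d$,
\[
 M_{\max}(q,n,d,r,\delta,2)\le
 \begin{cases}
 q^{k_0n/n_0},&n_0\mid n,\\
 q^{\lceil k_0n/n_0\rceil-1},&n_0\nmid n.
 \end{cases}
\]
Suppose also that $n\ge n_0$, that $d\le\binom{\delta+1}2$, and that
$q\ge r+\delta$ or $\delta=2$. Then
$M_{\max}(q,n,d,r,\delta,2)\ge q^{k_0\lfloor n/n_0\rfloor}$. Under these
conditions the upper bound is attained whenever $n_0\mid n$, and the optimal
rate tends to $k_0/n_0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:graph} and~\ref{prop:one} and by \eqref{eq:rate}, the
integer $n-\nu([n])$ is at most $k_0n/n_0$. The inequality is strict unless
$n_0\mid n$. Lemma~\ref{lem:peel} gives the upper bound.

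For the lower bound, it is enough to give a code of length $n_0$ and dimension
$k_0$. Let $V\subseteq\F_q$ have $N+1$ elements. Evaluate the symmetric
polynomials $f(X_1,X_2)$ of degree less than $r$ in each variable at the
two-element subsets of $V$. The $N$ subsets that contain $\alpha$ carry the
values of $f(\alpha,X_2)$. They form a view of distance at least
$N-r+1=\delta$. The two views of $\{\alpha,\alpha'\}$ share only that
coordinate.

If all values of $f$ vanish, then $f(\alpha,X_2)=0$ for every $\alpha\in V$, so
$f=0$. The dimension is thus $k_0$. The support of a nonzero word is a graph in
which every nonisolated vertex has degree at least $\delta$. It therefore has
at least $\binom{\delta+1}2$ edges.

For $\delta=2$ and any $q$, use instead the cycle space over $\F_q$ of the
complete graph on $r+2$ vertices. It has dimension $k_0$ and distance $3$, and
each star carries a parity check.
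\end{proof}

\begin{theorem}\label{thm:large}
Let $a\ge2$, $\delta\ge8a(r-1)$ and $n_1=a(r+\delta-2)+1$. For all $q$, $n$ and
$d$,
\[
 M_{\max}(q,n,d,r,\delta,a)\le q^{\lfloor rn/n_1\rfloor}.
\]
Equality holds if $n_1\mid n$, $q\ge n_1$ and $d\le n_1-r+1$.
\end{theorem}

\begin{proof}
The bound follows from Proposition~\ref{prop:large} and Lemma~\ref{lem:peel}.
In an $[n_1,r]$ Reed--Solomon code, the projection on any $N$ coordinates has
distance $\delta$. The coordinates other than a given one split into $a$ helper
sets of size $N-1$. Direct sums of this code attain the bound.
\end{proof}

\begin{theorem}\label{thm:two}
For every $q$, every $n\ge3$ and every $d\le3$,
\[
 M_{\max}(q,n,d,2,2,2)=
 \begin{cases}
 q^{n/2},&6\mid n,\\
 q^{\lfloor(n-1)/2\rfloor},&6\nmid n.
 \end{cases}
\]
Moreover, $M_{\max}(q,7,4,2,2,2)=M_{\max}(q,8,4,2,2,2)=q^3$ for every $q$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives all the upper bounds, and also a $[6,3,3]$ code.
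By taking direct sums with this code, we need only treat $n=3,4,5,7,8$.

For $n=3,4$, use repetition codes. For $n=5$, use the words $(u,u,v,v,u+v)$.
Here the views are the two repeated pairs and the triples of the form
$(u,v,u+v)$.

For $n=7$, take the seven nonzero vectors of $\{0,1\}^3$ as generator columns,
as is done for $q=4$ in \cite{kxhl}. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$
be the unit vectors. For $\{i,j,k\}=\{1,2,3\}$, the triples
\[
 \{\mathbf e_i,\ \mathbf e_j,\ \mathbf e_i+\mathbf e_j\},\qquad
 \{\mathbf e_i+\mathbf e_j,\ \mathbf e_k,\
 \mathbf e_1+\mathbf e_2+\mathbf e_3\}
\]
give six views over every field. Any two of them share at most one column, and
every column lies in at least two. A nonzero linear form is nonzero on at least
half of $\{0,1\}^3$, so the distance is at least $4$. For $n=8$, repeat one
coordinate of this code.
\end{proof}

Table~\ref{tab:exact} collects the exact values. Its last row contains the
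three values in \eqref{eq:known}.

\begin{table}[htbp]
\centering
\caption{Exact maximum sizes, with $n_0=\binom{r+\delta}2$ and
$n_1=a(r+\delta-2)+1$.}
\label{tab:exact}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
Local parameters & Length & Distance & Field & $\log_qM_{\max}$\\
\midrule
$a=2$, $r\ge C_0\delta$ & $n_0\mid n$ & $d\le\binom{\delta+1}2$ &
 $q\ge r+\delta$ & $\binom{r+1}2n/n_0$\\
$a\ge2$, $\delta\ge8a(r-1)$ & $n_1\mid n$ & $d\le n_1-r+1$ & $q\ge n_1$ &
 $rn/n_1$\\
$a=\delta=2$ & $n_0\mid n$ & $d\le3$ & any & $rn/(r+2)$\\
$a=\delta=r=2$ & $n\ge3$, $6\nmid n$ & $d\le3$ & any &
 $\lfloor(n-1)/2\rfloor$\\
$a=\delta=r=2$ & $n=7,8$ & $d\le4$ & any & $3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

For availability two over large enough fields, complete-graph codes have the
largest rate when $\delta=2$ or $r\ge C_0\delta$. Reed--Solomon codes have the
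largest rate when $\delta\ge16(r-1)$. Some restriction is necessary in each
case, because the Reed--Solomon rate $r/(2N-1)$ exceeds $r(r+1)/(N(N+1))$
exactly when $\delta\ge r+2$.

We do not know whether the larger of these two rates is optimal in the
remaining range, where $\delta\ge3$ and $r/C_0<\delta<16(r-1)$. The constant
$C_0$ given by our proof is very large, and we have not tried to reduce it.

The peeling bounds use neither the global distance nor the size of the
alphabet. They do not settle the two binary cases with $d=5$ left open in
\cite{kxhl}. For small fields and larger distances, the linear programs of
\cite{kx,kxhl} use information that peeling ignores, and it would be
interesting to combine the two methods.

\end{document}
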